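# EXPONENTIAL GROWTH OF DETERMINISTIC ONE-PASS PIVOTING, AND A TRADE-OFF IN THE SCALED ABS CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic methods of the scaled ABS class which, by step $i$, have read at most $i+k$ of the $n$ equations and have used at most $i+k$ coordinates in their update parameters. The least worst-case growth attainable by such a method lies between $c\,1.01^{n/(3k+1)}$ and $7^{3n/(k+1)}$, however much computation is spent on choosing the parameters. In particular, under every deterministic rule that selects the $i$-th pivot row from the first $i$ columns, Gaussian elimination has exponential growth on some orthogonal matrix. For deterministic row pivoting with $k$ further columns in view, $(\log n)^2\le k\le n/4$, the least growth is $k^{\Theta(n/k)}$. If plane rotations are inserted in deterministic elimination without look-ahead, polynomial growth requires $\Omega(n^2/\log^2 n)$ of them. All results concern real matrices and exact arithmetic.

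*Key words and phrases:* Linear systems, ABS methods, scaling of equations, Gaussian elimination, pivoting, growth factor, lower bounds.

## 1. Introduction

The ABS algorithms of Abaffy *et al.* (1984), and their scaled version studied by Abaffy and Spedicato (1990), solve in $n$ steps a nonsingular real system

$$(1.1)\qquad A^Tx=b,\qquad A=(a_1,\dots,a_n),\quad a_i\in R^n .$$

With the identity as initial matrix, the scaled procedure reads as follows.

(A) Take any $x_1$; set $H_1=I$ and $i=1$.

(B) Select $v_i,z_i,w_i\in R^n$ such that $z_i^TH_iAv_i\ne0$ and $w_i^TH_iAv_i=1$.

(C) With $p_i=H_i^Tz_i$, set $x_{i+1}=x_i-[v_i^T(A^Tx_i-b)/v_i^TA^Tp_i]\,p_i$.

(D) Set

$$(1.2)\qquad H_{i+1}=H_i-H_iAv_iw_i^TH_i .$$

If $i<n$, increase $i$ by one and return to (B).

The size of the intermediate matrices is measured by the *growth*

$$(1.3)\qquad \gamma=\max_{1\le i\le n}\|H_i\| ,$$

where norms without subscript are euclidean or spectral. Two members of the class lie at opposite extremes.

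(i) The algorithm of Huang (1975) takes $v_i=e_i$ and $z_i,w_i$ proportional to $a_i$. Its matrices $H_i$ are orthogonal projectors, so $\gamma=1$, but they are in general full.

(ii) The implicit $LU$ algorithm with pivoting takes $v_i=e_i$ and $z_i,w_i$ proportional to a coordinate vector $e_{j_i}$. The sparsity of these parameters reduces the number of multiplications to $n^3/3+O(n^2)$. Here $H_iA$ is the reduced matrix of Gaussian elimination on $A$ with pivot rows $j_1,\dots,j_{i-1}$. The classical entrywise growth factor is therefore at most $\sqrt n\,\gamma$, and it is at least $\gamma/n$ when $A$ is orthogonal. Choosing the largest component of $H_ia_i$ gives partial pivoting, known in this setting as the implicit $LX$ algorithm (see Spedicato *et al.* (2001)).

Abaffy and Spedicato (1990) end by asking whether their class contains algorithms superior to the classical ones. An obvious goal is a method that takes in the equations one after another, has parameters nearly as sparse as in (ii), and has growth nearly as small as in (i). We determine how closely a deterministic method can approach this goal.

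Earlier lower bounds on growth mostly treat one rule at a time. Partial pivoting can give exponential growth (Wilkinson (1961)), even for orthogonal matrices (Barlow and Zha (1998)). Rules that inspect a panel of columns were developed by Grigori *et al.* (2011) and Khabou *et al.* (2013). The latter authors bound the growth from one panel of $k$ columns to the next by a factor $O(k)$. Shah and Urschel (2026) proved, through nested volume sampling, that every nonsingular matrix has a row order with polynomial growth. Urschel (2026) isolates, in an analysis of Gaussian matrices, the property that the $i$-th pivot depends only on the first $i$ columns. We know of no earlier superpolynomial lower bound valid for all deterministic rules with this property.

Say that a method has width $k$ if by step $i$ it has read at most $i+k$ equations and its vectors $w_1,\dots,w_i$ involve at most $i+k$ coordinates. Let $\Gamma(n,k)$ be the least worst-case growth of a deterministic method of width $k$. Our main result, proved in Sections 3–5, is

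$$(1.4)\qquad c\,1.01^{\,n/(3k+1)}\le\Gamma(n,k)\le 7^{\,3n/(k+1)},\qquad 0\le k<n .$$

Here and below $c$ and $C$ denote positive absolute constants, which may change between occurrences. For $k=0$, (1.4) shows that no deterministic replacement for partial pivoting that uses only the columns reached so far can avoid exponential growth. In general, polynomial growth is attainable exactly when $k=\Omega(n/\log n)$.

Section 6 treats two other remedies. With row interchanges alone, a deterministic rule must look $\Omega(n)$ columns ahead to guarantee polynomial growth, so the additional freedom of the scaled class gives a provable gain. Without look-ahead, deterministic elimination combined with plane rotations needs $\Omega(n^2/\log^2n)$ rotations for the same guarantee.

## 2. Sequential methods and their projectors

A *deterministic method of width $k$* reads the columns of $A$ one at a time, in an order that may depend on the columns already read. For every $i$ it satisfies the following conditions.

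(a) When $v_i$ and $w_i$ are chosen, at most $i+k$ columns have been read. The choice is a function of these columns, and $v_i$ vanishes outside their indices.

(b) The union $D_i$ of the supports of $w_1,\dots,w_i$ has at most $i+k$ elements.

The vectors $b$ and $x_1$ are regarded as fixed and known. No restriction is placed on the time or memory used in making the choices. The vectors $z_i$ do not affect $\gamma$, and one may take $z_i=w_i$. We define $\Gamma(n,k)$ as the infimum, over these methods, of the supremum of $\gamma$ over nonsingular $A$.

Let $V_i=(v_1,\dots,v_i)$ and $W_i=(w_1,\dots,w_i)$, and let $\mathcal U_i$ and $\mathcal W_i$ be the column spaces of $AV_i$ and $W_i$. By Theorem 3.1 of Abaffy and Spedicato (1990), $W_i^TAV_i$ is nonsingular and

$$(2.1)\qquad H_{i+1}=I-AV_i(W_i^TAV_i)^{-1}W_i^T .$$

Thus $H_{i+1}$ is the projector with kernel $\mathcal U_i$ and range $\mathcal W_i^\perp$. Conversely, parameters for which every $W_i^TAV_i$ is nonsingular are admissible after normalization of the $w_i$, because $w_i^TH_iAv_i$ is the ratio of two consecutive determinants of these matrices.

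We shall use two standard facts.

THEOREM 2.1. *Let $G$ be a projector with kernel $\mathcal U$ and range $\mathcal W^\perp$.*

(a) *If $0<\dim\mathcal U<n$, and $Q$ and $Z$ are orthonormal bases of $\mathcal U$ and $\mathcal W$, then*

$$(2.2)\qquad \|G\|=1/\sigma_{\min}(Z^TQ)=\max_{0\ne y\in\mathcal U}\|y\|/\|Z^Ty\| .$$

(b) *If the columns of $S$ lie in $\mathcal W^\perp$ and $F^TS$ is square and nonsingular, then*

$$(2.3)\qquad (I-S(F^TS)^{-1}F^T)\,G$$

*is the projector with kernel $\mathcal U+\operatorname{span}S$ and range $(\mathcal W+\operatorname{span}F)^\perp$.*

PROOF. We have $I-G=Q(Z^TQ)^{-1}Z^T$, and $\|G\|=\|I-G\|$ for every projector other than $0$ and $I$ (see Szyld (2006)). This gives (a). The matrix (2.3) annihilates the first of the two stated subspaces and fixes the second, and their dimensions add up to $n$. ∎

For a set $I$ of indices, $y_I$ and $M_I$ denote the corresponding components of a vector $y$ and rows of a matrix $M$. For a matrix $M$ we write $\operatorname{vol}M=(\det M^TM)^{1/2}$.

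## 3. Generating equations for which every pivot is bad

We shall generate equations that vanish at all earlier pivots, so that the pivoted matrix is triangular. Random triangular matrices are exponentially ill conditioned (Viswanath and Trefethen (1998)). This does not suffice here, because the rule sees each equation before choosing its pivot. We therefore rescale the components of a random equation in such a way that all choices increase the same potential.

In this section $d=40$. Call an $m\times d$ matrix $h$, $m\ge d$, *generic* if none of its minors of order $d$ vanishes. For such a matrix put

$$(3.1)\qquad \Psi(h)=\binom md^{-1}\sum_{|I|=d}\log|\det h_I| .$$

Given a vector $s\in R^m$ without zero components, let $h^{(j)}$ be the matrix with the $m-1$ rows

$$(3.2)\qquad h_l-(s_l/s_j)h_j,\qquad l\ne j .$$

THEOREM 3.1. *There is an absolute constant $m_0\ge d$ with the following property. For every generic $h$ with $m>m_0$ rows there is a vector $s$ without zero components such that, for every $j$, the matrix $h^{(j)}$ is generic and*

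$$(3.3)\qquad \Psi(h^{(j)})\ge\Psi(h)+0.44 .$$

PROOF. Let $\Psi_j$ be the mean of $\log|\det h_I|$ over the sets $I$ containing $j$. The mean of the numbers $\Psi_j$ is $\Psi(h)$, so the numbers

$$\alpha_j=(1-1/m)(\Psi_j-\Psi(h))$$

have sum zero. Take $s_l=e^{\alpha_l}\theta_l$, where the $\theta_l$ are independent and uniform on $[-1,1]$.

Fix $j$, and let $I$ be a set of $d$ indices other than $j$. Write $I_l=(I\setminus\{l\})\cup\{j\}$ for $l\in I$. Evaluate the determinant of the rows $I\cup\{j\}$ of $(h,s)$ in two ways, by the row operations (3.2) and by expansion along the last column. This gives

$$(3.4)\qquad s_j\det h^{(j)}_I=s_j\det h_I+\sum_{l\in I}\pm\,\theta_le^{\alpha_l}\det h_{I_l} .$$

Put

$$\omega_I=\Big(\sum_{l\in I}e^{2\alpha_l}(\det h_{I_l})^2\Big)^{1/2},\qquad X_I=-\log\big(\sqrt2\,|s_j\det h_I^{(j)}|/\omega_I\big).$$

Ball (1986) proved that every hyperplane section of the unit cube has volume at most $\sqrt2$. Hence a linear combination of the $\theta_l$ with coefficient vector of norm one has density at most $1/\sqrt2$. By (3.4), $\det h_I^{(j)}$ is almost surely nonzero and

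$$(3.5)\qquad \Pr(X_I\ge t\mid\theta_j)\le e^{-t},\qquad t\ge0 .$$

Since $|s_j|\le e^{\alpha_j}$, the inequality between arithmetic and geometric means, applied to $\omega_I^2$, yields

$$\log|\det h_I^{(j)}|\ge\tfrac12\log(d/2)+\frac1d\sum_{l\in I}\big(\alpha_l+\log|\det h_{I_l}|\big)-\alpha_j-X_I .$$

We average over $I$. If $I$ is uniform and $l$ is uniform in $I$, then $l$ is uniform among the indices other than $j$, and $I_l$ is uniform among the $d$-sets containing $j$. Writing $\bar X_j$ for the mean of the $X_I$, we obtain

$$(3.6)\qquad \Psi(h^{(j)})\ge\tfrac12\log20+\Psi_j-\frac{m}{m-1}\alpha_j-\bar X_j=\Psi(h)+\tfrac12\log20-\bar X_j .$$

To bound $\bar X_j$ we use the averaging device of Hoeffding (1963). Let $q=\lfloor(m-1)/d\rfloor$. The variable $q\bar X_j$ is the mean, over all families of $q$ disjoint $d$-sets avoiding $j$, of the sum of the $X_I$ in the family. Given $\theta_j$, the terms of each such sum are independent. By convexity and (3.5),

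$$E\exp(\lambda q\bar X_j)\le(1-\lambda)^{-q},\qquad 0<\lambda<1 .$$

With $\lambda=1/21$, Markov's inequality gives $\Pr(\bar X_j>1.05)\le(1.05\,e^{-0.05})^q$.

As $1.05\,e^{-0.05}<1$, we can choose $m_0\ge d$ so that $m$ times this bound is less than one for all $m>m_0$. Then, with positive probability, $\bar X_j\le1.05$ for all $j$ simultaneously. Since $\frac12\log20>1.49$, (3.3) follows from (3.6). ∎

Now consider the following game in $R^N$, where $N>m_0$. Initially no index is a pivot. In each of $N-m_0$ rounds, the first player names a vector whose support is exactly the set of indices that are not yet pivots. The second player then makes one of these indices a pivot.

THEOREM 3.2. *The first player has a strategy such that, whatever the replies, the span of the named vectors contains a vector $y\ne0$ with*

$$(3.7)\qquad \|y\|\ge c\,1.01^N\,\|y_P\| ,$$

*where $P$ is the final set of pivots.*

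PROOF. Let $-C_0$ be the expected logarithm of the absolute determinant of $d$ independent uniform unit vectors in $R^d$. This number is finite. By taking independent random rows, we see that there is a generic $N\times d$ matrix $Y$ with unit rows and $\Psi(Y)\ge-C_0$.

Between rounds, let $G$ be the projector whose kernel is the span of the named vectors and whose range consists of the vectors vanishing at the pivots. Initially $G=I$. By (2.3), a round with vector $s$ and pivot $j$ replaces $G$ by $(I-se_j^T/s_j)G$. If $h$ consists of the non-pivot rows of $GY$, this round replaces $h$ by $h^{(j)}$.

The first player always names the vector given by Theorem 3.1, extended by zeros. At the end,

$$\Psi(h)\ge0.44(N-m_0)-C_0 .$$

On the other hand $|\det h_I|\le\|GY\|^d\le(\sqrt N\|G\|)^d$ for every $I$. Therefore

$$\|G\|\ge N^{-1/2}\exp\big(0.011(N-m_0)-C_0/d\big)\ge c\,1.01^N ,$$

because $\log1.01<0.011$. The conclusion follows from (2.2). ∎

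## 4. A lower bound for the scaled class

A method of positive width may postpone equations, combine them through $v_i$, and spread $w_i$ over several coordinates. We overcome all of this by playing several copies of the game at once.

THEOREM 4.1. *For every deterministic method of width $k$ there is an orthogonal matrix $A$ on which*

$$(4.1)\qquad \gamma\ge c\,1.01^{\,n/(3k+1)} .$$

PROOF. Let $N=\lfloor n/(3k+1)\rfloor$. Since $\gamma\ge1$, we may adjust $c$ and assume $N>m_0$. Select $3k+1$ disjoint groups of $N$ coordinates, and play the game of Section 3 in each of them. A group is *waiting* if its last vector has no pivot yet, *finished* if all its rounds are complete, and *ready* otherwise.

We construct $A$ while the method runs, according to two rules.

(i) When the method requests a column and some group is ready, name the next vector of the strategy in such a group. Orthogonalize this vector against the columns already supplied, normalize it, and supply the result.

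(ii) After each request and each step, consider every waiting group that has a non-pivot index in the current set $D_i$, where $D_0=\emptyset$. Make the least such index its next pivot.

The named vectors are linearly independent, since they are triangular within each group and different groups have disjoint supports. So rule (i) is well defined, and the named vectors form a basis of the span of the supplied columns.

The method must eventually read all $n$ columns, whereas fewer than $n$ vectors can be named. Hence there is a first request at which no group is ready. We answer this request and all later ones by completing the supplied columns to an orthonormal basis.

Suppose that, when this request is made, $i$ steps are complete, $r$ columns have been read, and $p$ groups are waiting. Condition (a) for step $i+1$ gives $r\le i+k$. Let $\mathcal E$ be the span of the $r$ columns, so that $\mathcal U_i\subseteq\mathcal E$.

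By rule (ii), the last vector of each waiting group vanishes on $D_i$. Thus restriction to $D_i$ has rank at most $r-p$ on $\mathcal E$. This restriction is injective on $\mathcal U_i$, because $W_i^TAV_i$ is nonsingular. It follows that

$$(4.2)\qquad i\le r-p,\qquad p\le k .$$

There are $r-p$ pivots, and all lie in $D_i$. By (4.2) and condition (b), at most $k$ elements of $D_i$ are not pivots. Discard the waiting groups and the groups containing such an element. At least $k+1$ groups remain. Each is finished and meets $D_i$ exactly in its pivots.

Take the vector of Theorem 3.2 from each of $k+1$ such groups. Their supports are disjoint, so they span a subspace of $\mathcal E$ of dimension $k+1$ on which

$$(4.3)\qquad \|y\|\ge c\,1.01^N\|y_{D_i}\| .$$

The codimension of $\mathcal U_i$ in $\mathcal E$ is $r-i\le k$. Hence some nonzero $y\in\mathcal U_i$ satisfies (4.3), and in particular $0<i<n$. An orthonormal basis $Z$ of $\mathcal W_i$ is supported in $D_i$, so $\|Z^Ty\|\le\|y_{D_i}\|$. By (2.2), $\|H_{i+1}\|\ge c\,1.01^N$, which proves (4.1). ∎

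THEOREM 4.2. *Let the $i$-th pivot row in Gaussian elimination be selected by any deterministic function of the first $i$ columns. Then the entrywise growth factor is at least $c\,1.01^n/n$ on some orthogonal matrix of order $n$.*

PROOF. The corresponding implicit $LU$ algorithm has width zero. For orthogonal $A$ the entries of $A$ have modulus at most one, and the reduced matrix $H_iA$ has an entry of modulus at least $\|H_i\|/n$. Apply Theorem 4.1. ∎

*Remark 1.* A fixed orthogonal initial matrix $H_1$ does not help, since it amounts to running the procedure on $H_1A$.

*Remark 2.* The proof of Theorem 4.1 does not use the nesting of the spaces $\mathcal U_i$ or $\mathcal W_i$. The bound (4.1) therefore also holds for a deterministic one-pass pivoting rule that may replace an earlier pivot row by a new one, at most $k$ times in all.

## 5. Parameter choices attaining the bound

From now on $d$ is a variable positive integer. Let $\Phi_d(M)$ be the sum of the squares of all minors of order $d$ of $M$. It is the $d$-th elementary symmetric function of the squared singular values $\sigma_1^2\ge\sigma_2^2\ge\cdots$. In particular $\Phi_1(M)=\|M\|_F^2$ and $\Phi_d(M)\ge\sigma_d(M)^{2d}$.

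Let $G$ be a projector whose range consists of the vectors vanishing on a set $D$. Let $S$ have $B$ orthonormal columns in that range. For a set $J$ of $B$ indices with $\det S_J\ne0$, put

$$(5.1)\qquad G^J=G-SS_J^{-1}G_J .$$

By (2.3), $G^J$ is the projector with kernel $\ker G+\operatorname{span}S$ whose range consists of the vectors vanishing on $D\cup J$. To eliminate $B$ new columns of $A$, we take for $S$ an orthonormal basis of the span of their images under $G$.

The numbers $(\det S_J)^2$ have sum one. They are the volume sampling probabilities of Deshpande *et al.* (2006), and for $d=1$ the next estimate is a form of the familiar bound for that distribution.

THEOREM 5.1. *With the sum taken over the sets $J$ for which $\det S_J\neq0$,*

$$(5.2)\qquad \sum_J(\det S_J)^2\,\Phi_d(G^J)\le\binom{B+d}{d}\Phi_d(G) .$$

PROOF. Let $h$ consist of $d$ columns of $G$, and let $h'=h-SS_J^{-1}h_J$ be the same columns of $G^J$. The rows $J$ of $h'$ vanish. For a $d$-set $I$ disjoint from $J$ we have

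$$\det S_J\,\det h'_I=\pm\det(S,h)_{I\cup J}.$$

Each set of $B+d$ indices arises as $I\cup J$ at most $\binom{B+d}d$ times. By the Cauchy–Binet formula,

$$\sum_J(\det S_J)^2(\operatorname{vol}h')^2\le\binom{B+d}d\big(\operatorname{vol}(S,h)\big)^2\le\binom{B+d}d(\operatorname{vol}h)^2 .$$

Summation over the choices of $h$ gives (5.2). ∎

THEOREM 5.2. (a) *There is a deterministic pivoting rule of width zero, using $O(n^2)$ operations per step, with $\gamma\le\sqrt n\,2^{(n-1)/2}$ for every nonsingular $A$.*

(b) *For $1\le k<n$ there is a deterministic method of width $k$ with $\gamma\le7^{3n/(k+1)}$ for every nonsingular $A$.*

PROOF. (a) Choose the pivot that minimizes $\|H_{i+1}\|_F$. By (5.2) with $B=d=1$, the squared Frobenius norm at most doubles at each step. With $s=H_ia_i/\|H_ia_i\|$, pivot $j$ gives

$$\|H_{i+1}\|_F^2=\|H_i\|_F^2-2\,e_j^TH_iH_i^Ts/s_j+\|H_i^Te_j\|^2/s_j^2 .$$

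All these values can be found in $O(n^2)$ operations.

(b) Put $d=\lfloor(k+1)/2\rfloor$ and $T=\lfloor n/d\rfloor\ge2$. We run an auxiliary elimination in which fewer than $d$ singular values can become large, and we use the scaling vectors to postpone the corresponding directions.

Read the columns in panels of $d$, starting with $G_0=I$. For $t=1,\dots,T$, obtain $G_t$ from $G_{t-1}$ by eliminating panel $t$ through (5.1), with $J$ chosen to minimize $\Phi_d$. By (5.2) each panel multiplies $\Phi_d$ by at most $4^d$. Thus $\Phi_d(G_t)\le\binom nd4^n$ and

$$(5.3)\qquad \sigma_d(G_t)\le\tau,\qquad \tau=(en/d)^{1/2}\,2^{n/d} .$$

Let $\mathcal E_t$ be the span of the first $td$ columns and $F_t$ the set of the $td$ auxiliary pivots.

After panel $t\ge2$ we perform $d$ steps of the ABS procedure, with $Av_i\in\mathcal E_t$ and with $w_i$ supported in $F_t$. Let $H$ be the current ABS matrix before these steps, when $(t-2)d$ steps are complete. Its kernel lies in that of $G_t$ and its range contains that of $G_t$, so $HG_t=G_tH=G_t$. Hence $\Delta=H-G_t$ is a projector of rank $2d$ satisfying

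$$(5.4)\qquad H\Delta=\Delta H=\Delta,\qquad G_t\Delta=\Delta G_t=0 .$$

Take a singular value decomposition

$$\Delta=\sum_{j=1}^{2d}\mu_j\xi_j\eta_j^T,\qquad \mu_1\ge\dots\ge\mu_{2d}>0 .$$

The identity $\Delta^2=\Delta$ gives $\mu_j\eta_j^T\xi_l=\delta_{jl}$. By (5.4), we have $H\xi_j=\xi_j$ and $\eta_j^TH=\eta_j^T$; moreover $\xi_j\in\mathcal E_t$ and $\eta_j$ is supported in $F_t$.

For $j=d+1,\dots,2d$ in turn, choose the parameters

$$(5.5)\qquad Av=\xi_j,\qquad w=\mu_j\eta_j .$$

The preceding relations show that they are admissible and that each update (1.2) simply subtracts $\mu_j\xi_j\eta_j^T$. By (5.3), $\mu_{d+1}\le\|H\|+\tau$. Every matrix generated in these $d$ steps therefore has norm at most $2\|H\|+\tau$. Thus $\|H\|+\tau$ at most doubles per panel, and all matrices generated up to the end of panel $T$ have norm at most $2^{T-1}(1+\tau)\le2^T\tau$.

Finally read the remaining columns, put $\Delta=H$ for the current $H$, and use (5.5) for all terms of its singular value decomposition. This completes the procedure without increasing the norm.

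A step $i$ belonging to panel $t$ satisfies $td\le i+2d-1$, and a step of the final stage satisfies $n\le i+2d-1$. As $2d-1\le k$, the method has width $k$. Using $eu\le e^u$ and $d\ge(k+1)/3$, we conclude that

$$\gamma\le(en/d)^{1/2}\,4^{n/d}\le(4\sqrt e)^{n/d}\le7^{3n/(k+1)} .\qquad∎$$

Theorems 4.1 and 5.2 together prove (1.4).

*Remark 3.* The selection in (a) is of the kind used by Osinsky (2023) for column subset selection. Applied to the accumulated matrix $H_i$, it lowers the base $2$ of partial pivoting to $\sqrt2$. By Theorem 4.2, no deterministic one-pass pivoting rule can lower it below $1.01$.

## 6. Relations with panel pivoting and orthogonal transformations

In this section $v_i=e_i$ and condition (b) of Section 2 is dropped. A deterministic method has *panel size $B$* if, for every $t$, the vectors $w_i$ with $i\le tB$ depend only on the first $tB$ columns. We call $(\mathcal W_1,\dots,\mathcal W_n)$ the *flag* produced by the method. Row pivoting can produce at most $n!$ flags. The following theorem shows that a shortage of flags alone forces growth.

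THEOREM 6.1. *Let $\beta\ge1$ and $5000\beta\le B\le n/2$. Suppose that a deterministic method of panel size $B$ produces at most $e^{\beta n}$ different flags on orthogonal matrices. Then on some orthogonal matrix*

$$(6.1)\qquad \gamma\ge\big(B/(576\beta)\big)^{n/(24B)} .$$

PROOF. Put

$$L=\lfloor n/B\rfloor-1,\qquad d=\lceil3\sqrt{\beta B}\,\rceil,\qquad \kappa=B/(6d).$$

Then $L\ge n/(3B)$ and $\kappa\ge\sqrt{B/\beta}/24>e$. Let $\Xi_1,\dots,\Xi_L$ be independent $n\times B$ matrices with independent standard normal entries.

First fix one flag. For $t\le L+1$, let $Z_t$ be an orthonormal basis of $\mathcal W_{tB}\cap\mathcal W_{(t-1)B}^\perp$. For $t\le L$, let $S_t$ be the orthogonal projection of $\Xi_t$ onto $\mathcal W_{(t-1)B}^\perp$. The matrices

$$T_t=Z_t^TS_t,\qquad T_t'=Z_{t+1}^TS_t$$

are independent standard normal matrices of order $B$, and are independent of $\Xi_1,\dots,\Xi_{t-1}$. Define

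$$G_0=I,\qquad G_t=(I-S_tT_t^{-1}Z_t^T)G_{t-1}.$$

By (2.3), $G_t$ is the projector with kernel $\operatorname{span}(S_1,\dots,S_t)$ and range $\mathcal W_{tB}^\perp$.

Let $Y$ consist of $d$ columns of $Z_1$, and put $M_t=Z_t^TG_{t-1}Y$ and $K_t=T_t^{-1}M_t$. Then $\operatorname{vol}M_1=1$ and

$$(6.2)\qquad M_{t+1}=Z_{t+1}^TG_{t-1}Y-T_t'K_t .$$

Condition on $\Xi_1,\dots,\Xi_{t-1}$. If $Q$ is an orthonormal basis of the column space of $M_t$, then

$$(\operatorname{vol}K_t/\operatorname{vol}M_t)^2=\det\big(Q^T(T_tT_t^T)^{-1}Q\big).$$

By rotational invariance we may take for $Q$ the last $d$ coordinate vectors. The reciprocal of this determinant is then the product of the squared distances of the last $d$ rows of $T_t$ from the spans of the rows preceding them. These are independent variables $\chi^2_d,\dots,\chi^2_1$. Since $E(\chi_j^2)^d=j(j+2)\cdots(j+2d-2)\le(3d)^d$ for $j\le d$, we obtain

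$$(6.3)\qquad E(\operatorname{vol}K_t/\operatorname{vol}M_t)^{-2d}\le(3d)^{d^2}.$$

Now condition also on $T_t$, and orthonormalize the columns of $K_t$ in (6.2). We find that $\operatorname{vol}M_{t+1}/\operatorname{vol}K_t$ is the volume of a fixed matrix plus a standard normal $B\times d$ matrix. Given the preceding columns of this sum, the squared distance of its $j$-th column from their span is a noncentral $\chi^2_{B-j+1}$ variable. It is therefore stochastically at least as large as the central one. For $\nu>2d$ we have $E(\chi_\nu^2)^{-d}=[(\nu-2)(\nu-4)\cdots(\nu-2d)]^{-1}$. Since $B-3d\ge B/2$, it follows that

$$(6.4)\qquad E(\operatorname{vol}M_{t+1}/\operatorname{vol}K_t)^{-2d}\le(B/2)^{-d^2}.$$

The same argument shows inductively that all these volumes are almost surely positive.

Multiplying the conditional estimates (6.3) and (6.4), we get $E(\operatorname{vol}M_{L+1})^{-2d}\le\kappa^{-d^2L}$. Also $\operatorname{vol}M_{L+1}\le\|G_L\|^d$. Markov's inequality gives

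$$\Pr\big(\|G_L\|\le\kappa^{L/4}\big)\le\kappa^{-d^2L/2}\le e^{-3\beta n/2}.$$

There are at most $e^{\beta n}$ flags. We can therefore fix $\Xi_1,\dots,\Xi_L$ so that, for all of them at once, every $T_t$ is nonsingular and $\|G_L\|>\kappa^{L/4}$.

Now run the method. After $t-1$ orthonormal panels have been supplied, it has determined $\mathcal W_1,\dots,\mathcal W_{(t-1)B}$, and hence $S_t$. These spaces begin one of the possible flags, as is seen by completing the supplied columns to any orthogonal matrix. Consequently the columns of $S_1,\dots,S_t$ are linearly independent. Supply as panel $t$ the result of orthonormalizing $S_t$ against the earlier panels. After $L$ panels, complete $A$ to an orthogonal matrix.

By (2.1), $H_{LB+1}=G_L$. Since $\kappa^{L/4}$ is at least the right-hand side of (6.1), the theorem follows. ∎

Let $\Gamma_0(n,k)$ be the least worst-case growth of Gaussian elimination when the columns are eliminated in their given order and the $i$-th pivot row is a deterministic function of the first $i+k$ columns.

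THEOREM 6.2. *For all sufficiently large $n$ and $(\log n)^2\le k\le n/4$,*

$$(6.5)\qquad k^{\,cn/k}\le\Gamma_0(n,k)\le k^{\,Cn/k}.$$

PROOF. For the lower bound put $N=k\lfloor n/(2k)\rfloor$, so that $N\ge2k$ and $n/3\le N\le n/2$. Given an orthogonal matrix $A'$ of order $N$, reorder the columns of the $n\times n$ matrix $\operatorname{diag}(A',I)$ as follows. Take alternately $k$ columns from the first block and $k$ from the second, and put the unused columns last.

On this matrix the two blocks do not interact. The pivots for each panel of $A'$ are chosen before any column of its next panel is seen. The rule thus induces a method of order $N$ and panel size $k$ with at most $N!\le e^{N\log n}$ flags. Theorem 6.1, with $\beta=\log n\le\sqrt k$, gives

$$\gamma\ge(\sqrt k/576)^{n/(72k)},$$

which is at least $k^{cn/k}$ for large $n$.

For the upper bound we use nested volume sampling, as Shah and Urschel (2026) do. Lyons (2003, Theorem 6.2) proved that if $S$ and $S'$ have orthonormal columns and $\operatorname{span}S\subseteq\operatorname{span}S'$, then the distribution $(\det S_J)^2$ is stochastically dominated by the distribution $(\det S'_{J'})^2$. Equivalently (Strassen (1965)), they can be coupled so that $J\subseteq J'$.

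Let $G$ be the current projector, and consider the next panel of $B\le k$ columns. The images under $G$ of its first $l$ columns span nested subspaces, $l=1,\dots,B$. Hence there is a random chain $J_1\subset\dots\subset J_B$ in which $J_l$ has the volume sampling distribution for the $l$-th subspace. Such a chain is an order of pivots for the panel. By (5.2) with $d=1$,

$$E\sum_{l=1}^B\|G^{J_l}\|_F^2\le\sum_{l=1}^B(l+1)\|G\|_F^2\le(k+1)^2\|G\|_F^2 .$$

Use panels of $k$ columns, the last possibly shorter, and in each choose the order that minimizes this sum. Then $\gamma\le\sqrt n\,(k+1)^{\lceil n/k\rceil}$. This is at most $k^{Cn/k}$, since $n\le k^{n/k}$ for $3\le k\le n$. ∎

*Remark 4.* Determinism is essential in our lower bounds. Apply the preceding coupling with $G=I$ to all columns, and realize it as a Markov chain whose $i$-th transition depends only on $a_1,\dots,a_i$. This is a one-pass form of the volume pivoting of Shah and Urschel (2026), and (5.2) gives $E\gamma^2\le n^3$ for every fixed $A$. Together with Theorem 4.2, this gives an exponential separation between randomized and deterministic one-pass pivoting.

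Finally consider Gaussian elimination in which, before each pivot, plane rotations may be applied to rows that are not yet pivotal. Let $\Omega$ be the product of all the rotations and let $j_1,\dots,j_n$ be the pivots. This process is the ABS algorithm with $w_i$ proportional to $\Omega^Te_{j_i}$. Indeed, by induction from (1.2), its reduced matrix is $H_iA$ premultiplied by the rotations made so far, and rotations made after step $i$ do not alter $\Omega^Te_{j_i}$.

THEOREM 6.3. *Let $n\ge2$. Suppose that the rotations and pivots up to step $i$ are deterministic functions of $a_1,\dots,a_i$. If on every orthogonal matrix the method uses at most $R$ rotations and has growth at most $g$, then*

$$(6.6)\qquad R+n\ge c\,n^2/\log^2(ng).$$

PROOF. We may assume $n\le R\le n^2$. Define a second method that simulates the first and keeps its pivots and rotation planes, but rounds each angle in $[0,2\pi)$ down to a multiple of $1/(2Rg)$. The resulting product $\tilde\Omega$ satisfies $\|\tilde\Omega-\Omega\|\le1/(2g)$. The second method takes $w_i$ proportional to $\tilde\Omega^Te_{j_i}$, which still depends only on $a_1,\dots,a_i$.

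For the first method the smallest singular value in (2.2) is at least $1/g$ at every step. For the second it is therefore at least $1/(2g)$. So the second method is well defined on orthogonal matrices and has growth at most $2g$ on them.

Its number of flags is at most $n!\,(14n^2Rg)^R\le e^{\beta n}$, where $\beta=CR\log(ng)/n\ge1$. It has panel size $B$ for every $B$, and we take $B=\lceil5000\beta\rceil$.

If $B>n/2$, then $R\log(ng)\ge cn^2$ and (6.6) follows. Otherwise Theorem 6.1 gives $\log(2g)\ge cn/\beta$, which again implies (6.6). ∎

*Remark 5.* Polynomial growth thus requires $\Omega(n^2/\log^2n)$ rotations, even when their angles are arbitrary real numbers. A complete orthogonal triangularization uses $n(n-1)/2$.

## 7. Final remarks and conclusions

For deterministic methods of the scaled ABS class, the logarithm of the least worst-case growth is of order $n/(k+1)$ whenever the width $k$ is at most a sufficiently small multiple of $n$. The exponential growth of partial pivoting is shared by every deterministic pivoting rule that uses only the columns reached so far. The scaled parameters (5.5) give polynomial growth at width $n/\log n$, whereas deterministic row interchanges need a look-ahead proportional to $n$.

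These are asymptotic worst-case statements. The constants have not been optimized, and the value of $m_0$ supplied by our proof is very large. Complete and rook pivoting inspect later columns, and pairwise pivoting uses several pivot rows for one column, so Theorem 4.2 does not cover them. For Theorems 5.2(b) and 6.2 we have not estimated the cost of selecting the parameters.

Two quantities remain undetermined: the best base of exponential growth at width zero, which lies between $1.01$ and $\sqrt2$, and the exact order of $\log\Gamma_0(n,k)$ for unbounded $k<(\log n)^2$.
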